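# OPTIMIZING CONDITION NUMBERS BY TWO-SIDED SCALING: SQUARE VERSUS RECTANGULAR MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of the spectral condition number of an $m\times n$ matrix over row and column scalings. Let $\kappa_R$ be the best value attainable by diagonal factors of condition number at most $R$. For nonsingular square matrices, we give a randomized algorithm, in real arithmetic, that attains $(1+\varepsilon)\kappa_R$ with $\kappa_R\cdot\mathrm{poly}(\varepsilon^{-1}\log(2nR\kappa_R))$ matrix-vector products. For rectangular matrices of full column rank, we prove that distinguishing $\kappa_n=1$ from an optimal value of at least $2^{(\log n)^{1-\delta}}$ is P-hard under polylogarithmic-space reductions, for every fixed $\delta\in(0,1)$. The value $2\sqrt{mn}\,\kappa_R$, on the other hand, can be attained with $O(\log R)$ matrix inversions. For rectangular floating-point input and unrestricted scalings, approximation within any factor $2^{\mathrm{poly}(n)}$ is at least as hard as solving mean payoff games.

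**Key words.** condition numbers, diagonal scaling, quasi-convex programming, fractional programming, P-hardness, mean payoff games

**AMS subject classifications.** 65F35, 90C26, 90C32, 68Q17

## 1. Introduction.

Let $A$ be a real $m\times n$ matrix of rank $n$, and let $\kappa(A)$ be the ratio of its largest singular value to its smallest. This paper concerns the problem

$$(\mathscr P)\quad\left|\begin{array}{ll}\text{minimize}&\kappa(D_1AD_2)\\ \text{subject to}&D_1,\ D_2\ \text{positive diagonal}.\end{array}\right.$$

We write $\kappa_*(A)$ for the infimum, which need not be attained. For $R\ge1$, we write $\kappa_R(A)$ for the minimum under the further constraints $\kappa(D_1)\le R$ and $\kappa(D_2)\le R$. Solving $(\mathscr P)$ amounts to choosing the best units for the equations and the unknowns of a linear system. The question goes back to Forsythe and Straus [8], Bauer [2], and van der Sluis [20].

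Maréchal and Ye [14] studied the minimization of $\kappa$ over a convex set of positive semidefinite matrices. They showed that this quasi-convex problem is a limit of convex problems indexed by an exponent $p$, and they left the design of algorithms open. Lu and Pong [13] later gave an exact convex reformulation. These results cover scaling on one side. Problem $(\mathscr P)$ is still quasi-convex in suitable variables, but it is not of the form treated there. For square matrices it is convex in the logarithms of the scaling factors [6, 18]. This fails for rectangular ones.

*Example* 1.1. Let $A$ have rows $(1,0)$, $(1,0)$, $(0,1)$. Take $D_1^2=\operatorname{diag}(e^s,e^{-s},4)$ and $D_2=I$. Near $s=0$ we have $\kappa(D_1A)^2=2/\cosh s$, which has a strict local maximum.

Qu et al. [16] solve $(\mathscr P)$ by semidefinite programming. Doğan, Ergür, and Tsigaridas [7] give first-order methods for the Frobenius condition number. The closest earlier work is that of Jambulapati et al. [9]. They find a nearly optimal *one-sided* scaling at the cost of about $\kappa^3$ matrix-vector products, where $\kappa$ is the optimal ratio of singular values. They pose the extension to two-sided scaling as an open problem [9, footnote 3].

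We show that the answer depends on the shape of the matrix.

(i) If $A$ is square, a scaling with condition number at most $(1+\varepsilon)\kappa_R(A)$ can be found with $\kappa_R(A)$ products, up to a factor polynomial in $1/\varepsilon$ and $\log(2nR\kappa_R(A))$ (Theorem 5.1). Up to that factor, this is the classical cost of a *single* conjugate gradient solve with the best such scaling given in advance.

(ii) For rectangular $A$, problem $(\mathscr P)$ contains generalized linear-fractional programming with nonnegative data (Theorem 6.1). It is P-hard, under polylogarithmic-space reductions, to distinguish $\kappa_n(A)=1$ from $\kappa_*(A)\ge2^{(\log n)^{1-\delta}}$ (Theorem 6.2). This gap is not far from the largest possible, since $O(\log R)$ matrix inversions attain $2\sqrt{mn}\,\kappa_R(A)$ (Theorem 5.2).

(iii) For rectangular $A$ with floating-point entries, approximating $\kappa_*(A)$ within $2^{\mathrm{poly}(n)}$ is at least as hard as solving mean payoff games (Theorem 6.3). For square $A$, by contrast, Bauer's formula [2] gives $\kappa_*(A)$ within a factor $n$.

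The hardness in (ii) concerns parallel time. Unless all of P has circuits of polylogarithmic depth, it excludes methods that, like the one in (i), use polylogarithmically many parallel steps when $\kappa_n(A)$ is bounded. It is not a lower bound on sequential time.

For (i) we follow [14] in replacing $\kappa$ by a convex function with a large exponent. The difficulty is that the current matrix may be far worse conditioned than the optimal one, so we cannot afford to apply its inverse. Our function grows only logarithmically as a singular value tends to zero. Its gradient can therefore be estimated at a cost independent of the smallest singular value.

For (ii) we adapt the no-signaling proofs of Kalai, Raz, and Rothblum [11], which were applied to linear programming in [10]. The new point is that soundness survives a large *multiplicative* error in every equation.

Section 2 collects the tools. Sections 3 and 4 study the convex function and its gradient, section 5 contains the algorithms, and section 6 contains the hardness results.

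## 2. Preliminaries.

### 2.1. Matrix tools.

Singular values are ordered as $\sigma_1\ge\dots\ge\sigma_n$, and $\|A\|=\sigma_1(A)$. Put $X=D_1^2$. Then $\kappa(D_1AD_2)\le t$ if and only if some positive multiple $Y$ of $D_2^{-2}$ satisfies

$$Y\preceq A^\top XA\preceq t^2Y.\tag{1}$$

For fixed $t$, the positive diagonal pairs $(X,Y)$ satisfying (1) form a convex set. This is the quasi-convexity of $(\mathscr P)$.

The next result combines the majorization theorems of Weyl and Horn; see [4, Chapters II and III].

PROPOSITION 2.1. *Let $B,C$ be nonsingular complex $n\times n$ matrices, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $BC$. If $s\mapsto f(e^s)$ is convex on $\mathbb R$, then*

$$\sum_kf(|\lambda_k|)\le\sum_kf\big(\sigma_k(B)\sigma_k(C)\big).$$

### 2.2. Approximation tools.

The first proposition is [19, Theorem 8.2]. The second is the usual chi-square tail bound.

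PROPOSITION 2.2. *Let $g$ be holomorphic and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum $\varrho>1$. Its Chebyshev interpolant of degree $k$ has error at most $4M\varrho^{-k}/(\varrho-1)$ on $[-1,1]$.*

PROPOSITION 2.3. *Let $S$ be a real matrix, let $\xi_1,\dots,\xi_s$ be independent standard Gaussian vectors, and let $0<\eta<1$. For each $i$, the mean of the numbers $(S\xi_k)_i^2$ approximates $(SS^\top)_{ii}$ with relative error at most $\eta$, except with probability at most $2e^{-s\eta^2/8}$.*

Our algorithms use exact real arithmetic. Elementary functions and Gaussian samples have unit cost. A *product* is a multiplication of a vector by $A$ or $A^\top$.

## 3. Convexity of $\Phi_p$.

In this section and the next, $A$ is square and nonsingular. For $z=(u,v)\in\mathbb R^{2n}$, let

$$A_z=e^{U}Ae^{V},\qquad U=\operatorname{diag}u,\quad V=\operatorname{diag}v.$$

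Fix $K\ge1$ and an even integer $p\ge2$, and define

$$f(\lambda)=\Big(\frac{\lambda}{K^2}\Big)^p+\log(1+\lambda^{-p}),\qquad \Phi_p(z)=\sum_{k=1}^nf\big(\sigma_k(A_z)^2\big).$$

Thus $\Phi_p$ penalizes singular values outside $[1,K]$. The function $s\mapsto f(e^s)$ is convex, and

$$f(c\lambda)\le\max\{c,c^{-1}\}^p f(\lambda)\qquad(c,\lambda>0).\tag{2}$$

PROPOSITION 3.1. *The function $\Phi_p$ is convex.*

*Proof.* Let $z''=(z+z')/2$. Both $A_{z''}^\top A_{z''}$ and $A_z^\top A_{z'}$ are similar to $A^\top e^{U+U'}Ae^{V+V'}$. Proposition 2.1 and the convexity of $f(e^s)$ give

$$\Phi_p(z'')\le\sum_kf\big(\sigma_k(A_z)\sigma_k(A_{z'})\big)\le\tfrac12\Phi_p(z)+\tfrac12\Phi_p(z').$$

Since $\Phi_p$ is continuous, it is convex. ∎

We next bound the curvature of $\Phi_p$ by its value. This will give linear convergence.

PROPOSITION 3.2. *If $\|w\|_\infty\le1/(8p)$, then*

$$\Phi_p(z+w)\le\Phi_p(z)+\langle\nabla\Phi_p(z),w\rangle+128\,p^2\|w\|_\infty^2\,\Phi_p(z).$$

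*Proof.* Replacing $A$ by $A_z$, we may assume $z=0$. Fix $(u,v)$ with $\|(u,v)\|_\infty=1$. For complex $t$ with $|t|\le1/(4p)$, put

$$B(t)=e^{tU}Ae^{tV},\qquad G(t)=B(t)^\top B(t),$$

where the transpose involves no conjugation. If $G(t)y=\lambda y$ with $y\ne0$, then $x=e^{tV}y$ satisfies

$$\sum_ie^{2tu_i}|(Ax)_i|^2=\lambda\sum_je^{-2tv_j}|x_j|^2.$$

Both sums are nonzero and have argument at most $2|t|$ in modulus. Hence $|\arg\lambda|\le1/p$. The function $f$ is holomorphic on the sector $|\arg\lambda|<\pi/(2p)$. Therefore $\varphi(t)=\operatorname{tr}f(G(t))$ is holomorphic on a neighborhood of the disk $|t|\le1/(4p)$.

If $\operatorname{Re}\zeta\ge0$, then $|1+\zeta|\ge(1+|\zeta|)/\sqrt2$. Integration along $[0,\zeta]$ gives $|\log(1+\zeta)|\le\sqrt2\log(1+|\zeta|)$. Thus $|f(\lambda)|\le\sqrt2f(|\lambda|)$ on the sector. Also, $\sigma_k(B(t))^2$ is within a factor $e^{4|t|}$ of $\sigma_k(A)^2$. By Proposition 2.1 and (2),

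$$|\varphi(t)|\le\sqrt2\sum_kf\big(\sigma_k(B(t))^2\big)\le\sqrt2\,e\,\Phi_p(0)\le4\Phi_p(0).$$

Cauchy's estimate bounds the $k$th Taylor coefficient of $\varphi$ by $4(4p)^k\Phi_p(0)$. For $|t|\le1/(8p)$, the terms of order at least two therefore sum to at most $128p^2|t|^2\Phi_p(0)$ in modulus. For real $t$ we have $\varphi(t)=\Phi_p(tu,tv)$, and the result follows. ∎

## 4. Gradients.

For a function $g$ on $(0,\infty)$, let $g[z]\in\mathbb R^{2n}$ list the diagonal of $g(A_zA_z^\top)$ followed by that of $g(A_z^\top A_z)$. Put

$$a(\lambda)=(\lambda/K^2)^p,\qquad b(\lambda)=(1+\lambda^p)^{-1}.$$

PROPOSITION 4.1. *We have $\nabla\Phi_p(z)=2p\,(a[z]-b[z])$ and $\|a[z]\|_1+\|b[z]\|_1\le2\Phi_p(z)$.*

*Proof.* Let $G=A_z^\top A_z$ and $g(\lambda)=\lambda f'(\lambda)=p(a(\lambda)-b(\lambda))$. The derivative of $\Phi_p$ in a direction $(u,v)$ is

$$\operatorname{tr}\big(f'(G)(VG+GV+2A_z^\top UA_z)\big)=2\operatorname{tr}\big(Ug(A_zA_z^\top)\big)+2\operatorname{tr}\big(Vg(G)\big).$$

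This is the stated formula. The inequality follows from $a,b\ge0$ and $a+b\le f$. ∎

PROPOSITION 4.2. *Let $\eta,\gamma'\in(0,1/2]$. With*

$$O\big(\eta^{-2}pK\log(n/\gamma')\log(npK/\eta)\big)$$

*products, one can compute vectors $\hat a,\hat b$ for which the following hold with probability at least $1-\gamma'$:*

(i) $\|\hat a-a[z]\|_1\le\eta\|a[z]\|_1$;

(ii) *if $\|A_z\|\le2K$, then* $\|\hat b-b[z]\|_1\le\eta(\|b[z]\|_1+1)$.

*Proof.* On the strip $|\operatorname{Im}\sigma|\le1/(4p)$ we have $\operatorname{Re}(1+\sigma^{2p})\ge1/2$. This is clear when $|\sigma|\le1/2$. Otherwise $\sigma$ makes an angle of at most $\pi/(4p)$ with the real axis, so $\operatorname{Re}\sigma^{2p}\ge0$.

Hence the even function $(1+\sigma^{2p})^{-1/2}$ is holomorphic and bounded by $\sqrt2$ on the strip. Apply Proposition 2.2, rescaled to $[-2K,2K]$, with $\varrho=1+1/(8pK)$. The interpolant is even. We obtain a polynomial $\pi$ of degree $O(pK\log(npK/\eta))$ such that

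$$|\pi(\lambda)^2-b(\lambda)|\le\eta/(4n)\qquad(0\le\lambda\le4K^2).$$

Since $p$ is even, $\sqrt a$ is also a polynomial. Apply Proposition 2.3 to $\sqrt a$ and $\pi$, each evaluated at $A_zA_z^\top$ and at $A_z^\top A_z$. With $O(\eta^{-2}\log(n/\gamma'))$ samples, we obtain all coordinates of $a[z]$ and $\pi^2[z]$ with relative error at most $\eta$, except with probability $\gamma'$. This gives (i). If $\|A_z\|\le2K$, then $\|\pi^2[z]-b[z]\|_1\le\eta/2$, which gives (ii). ∎

The Chebyshev coefficients are computed once by the fast Fourier transform. The three-term recurrence then needs $O(n)$ operations per product.

## 5. Convergence of approximate solutions.

### 5.1. Square matrices.

THEOREM 5.1. *There is a randomized algorithm with the following property. It is given $R\ge1$ and $\varepsilon,\gamma\in(0,1/2]$, and it accesses a nonsingular $A\in\mathbb R^{n\times n}$ only through products. With probability at least $1-\gamma$, it returns positive diagonal matrices such that*

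$$\kappa(D_1AD_2)\le(1+\varepsilon)\kappa_R(A)$$

*after $O(\kappa_R(A)\,\varepsilon^{-6}L^{12})$ products and $O(n)$ further operations per product. Here $L=\log\big(2nR\kappa_R(A)/(\varepsilon\gamma)\big)$. The factors satisfy $\log\kappa(D_i)=O(L)$.*

*Proof.* By Proposition 2.3, $O(L)$ products estimate $\|A\|_F^2$ with relative error $1/2$, except with probability $\gamma/2$. After multiplying $A$ by a scalar, we may assume $1/(2n)\le\|A\|\le1$.

*The algorithm.* Let $\beta=e^{\varepsilon/5}$, so that $\beta^3\le1+\varepsilon$. In round $j=0,1,2,\dots$, set

$$K=\beta^j,\qquad\rho=\log(4nR^2K).$$

Let $p$ be the least even integer with $\beta^p\ge32n\rho$, and put

$$\eta=\frac1{64p\rho},\qquad\theta=\frac1{2048p^2\rho^2},\qquad T=\Big\lceil\frac2\theta\log(48np\rho)\Big\rceil.$$

Starting from $z=0$, perform $T$ Frank–Wolfe steps on the box $[-\rho,\rho]^{2n}$. Each step computes $\hat a,\hat b$ at $z$ by Proposition 4.2, with fresh samples, and sets

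$$\hat g=2p(\hat a-\hat b),\qquad y=-\rho\operatorname{sign}\hat g,\qquad z^+=z+\theta(y-z).$$

At the last point, compute $\hat a,\hat b$ once more. If $\|\hat a\|_1+\|\hat b\|_1\le3/4$, accept and return $e^U,e^V$. Otherwise begin the next round.

In round $j$ we take $\gamma'=\gamma/(4(j+1)^2(T+1))$. The failure probabilities of all calls to Proposition 4.2 sum to less than $\gamma/2$. Assume from now on that no call fails.

*An accepted point satisfies $\kappa(A_z)\le K$.* Since $\eta\le1/128$, part (i) of Proposition 4.2 gives $\|a[z]\|_1\le1$, and so $\|A_z\|\le K$. Part (ii) now applies and gives $\|b[z]\|_1\le1$. Hence $b(\sigma_n(A_z)^2)\le1/2$, that is, $\sigma_n(A_z)\ge1$.

*A round with $K\ge\beta^2\kappa_R(A)$ accepts.* Take $D_1,D_2$ attaining $\kappa_R(A)$, with entries in $[1/R,1]$. Then

$$\frac1{2nR^2\kappa_R(A)}\le\sigma_n(D_1AD_2)\le1.$$

Multiply $D_1$ by $\beta/\sigma_n(D_1AD_2)$, a number in $[1,e^\rho]$. This gives a point $z^*$ of the box at which all singular values lie in $[\beta,K/\beta]$. Thus

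$$\Phi_p(z^*)\le2n\beta^{-2p}\le1/16.$$

Moreover, $\kappa(A)\le R^2\kappa_R(A)$, so $\sigma_n(A)\ge e^{-\rho}$ and $\Phi_p(0)\le4np\rho$.

Suppose that an iterate $z$ has value $\Phi=\Phi_p(z)\le4np\rho$. Since $2^p\ge4n\rho$ and $2^p\ge p$, we have $\Phi\le4^p$. Therefore $\|A_z\|\le2K$. Propositions 4.1 and 4.2 give

$$\|\hat g-\nabla\Phi_p(z)\|_1\le2p\eta(2\Phi+1).$$

The point $y$ minimizes $\langle\hat g,\cdot\rangle$ over the box. Together with Proposition 3.1, this yields

$$\begin{aligned}\langle\nabla\Phi_p(z),y-z\rangle&\le\langle\nabla\Phi_p(z),z^*-z\rangle+2\rho\|\hat g-\nabla\Phi_p(z)\|_1\\&\le\frac1{16}-\Phi+\frac{2\Phi+1}{16}.\end{aligned}$$

The step has maximum norm at most $2\rho\theta\le1/(8p)$. The remainder in Proposition 3.2 is at most $512p^2\rho^2\theta^2\Phi=\theta\Phi/4$. Consequently,

$$\Phi_p(z^+)-\frac14\le\Big(1-\frac\theta2\Big)\Big(\Phi-\frac14\Big).$$

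By induction, the bound $4np\rho$ holds at every iterate, and the last iterate has value at most $1/3$. At that point

$$\|\hat a\|_1+\|\hat b\|_1\le\tfrac23(1+\eta)+\eta\le\tfrac34,$$

so the round accepts.

*Cost.* The algorithm stops with $K\le\beta^3\kappa_R(A)$, which gives the stated accuracy. In every round performed, $\rho=O(L)$, $p=O(L/\varepsilon)$, and $\log(1/\gamma')=O(L)$. A round makes $O(p^2\rho^2L)$ calls, each of which costs $O(p^3\rho^2KL^2)$ products. It therefore costs $O(K\varepsilon^{-5}L^{12})$ products. The values of $K$ sum to $O(\kappa_R(A)/\varepsilon)$. Finally, $\kappa(D_i)\le e^{2\rho}$. ∎

COROLLARY 5.1. *Let $A$ be square and nonsingular, let $R\ge1$, and let $\tau,\gamma\in(0,1/2]$. Given $c\in\mathbb R^n$, one can, with probability at least $1-\gamma$, find $x$ with $\|Ax-c\|\le\tau\|c\|$ using*

$$\kappa_R(A)\cdot\operatorname{polylog}\big(nR\kappa_R(A)/(\tau\gamma)\big)$$

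*products.*

*Proof.* Apply Theorem 5.1 with $\varepsilon=1/2$, and let $B=D_1AD_2$. Conjugate gradients on the normal equations of $By=D_1c$ reach relative residual $\tau/\kappa(D_1)$ in $O(\kappa(B)\log(\kappa(D_1)/\tau))$ steps. Take $x=D_2y$. ∎

### 5.2. Rectangular matrices.

For rectangular matrices, a nonlinear version of Bauer's Perron vector construction gives a polynomial approximation factor.

THEOREM 5.2. *Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $R\ge2$. A scaling with $\kappa(D_1AD_2)\le2\sqrt{mn}\,\kappa_R(A)$ can be computed by forming and inverting $\lceil\log_2R\rceil$ matrices $A^\top XA$ with $X$ diagonal.*

*Proof.* Discard any zero rows. For a positive $y\in\mathbb R^n$, define

$$x_i(y)=\Big(\sum_j\frac{A_{ij}^2}{y_j}\Big)^{-1},\qquad\Psi(y)_j=\frac1{\big((A^\top X(y)A)^{-1}\big)_{jj}},$$

where $X(y)=\operatorname{diag}x(y)$. The map $\Psi$ preserves the coordinatewise order and is homogeneous of degree one.

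Suppose that (1) holds with $Y=\operatorname{diag}y$. Its upper bound, applied to each row separately, gives $X\preceq t^2X(y)$. Its lower bound then gives $(A^\top X(y)A)^{-1}\preceq t^2Y^{-1}$, so $y\le t^2\Psi(y)$. For $t=\kappa_R(A)$ we may choose such a $y$ with $R^{-2}\mathbf 1\le y\le\mathbf 1$. Hence

$$\Psi^k(\mathbf 1)\ge\Psi^k(y)\ge t^{-2k}R^{-2}\mathbf 1.$$

Take $k=\lceil\log_2R\rceil$, and define $\lambda>0$ by $\lambda^{-k}=\min_j\Psi^k(\mathbf 1)_j$. Then $\lambda\le4t^2$. Let $\bar y$ be the coordinatewise maximum of the vectors $\lambda^s\Psi^s(\mathbf 1)$ for $0\le s<k$. The vector $\lambda\Psi(\bar y)$ dominates $\lambda^s\Psi^s(\mathbf 1)$ for $1\le s\le k$, and the last of these dominates $\mathbf 1$. Thus $\bar y\le\lambda\Psi(\bar y)$.

Finally, let $B=X(\bar y)^{1/2}A(\operatorname{diag}\bar y)^{-1/2}$. Its rows are unit vectors, so $\|B\|^2\le m$. Also,

$$\operatorname{tr}(B^\top B)^{-1}=\sum_j\bar y_j/\Psi(\bar y)_j\le n\lambda.$$

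Therefore $\kappa(B)^2\le mn\lambda\le4mnt^2$. ∎

## 6. Hardness of rectangular scaling.

### 6.1. Fractional programs.

Let $B,C$ be nonnegative $r\times N$ matrices without zero rows. A positive vector $x$ *solves $Bx=Cx$ within a factor $\Gamma$* if $\Gamma^{-1}Cx\le Bx\le\Gamma Cx$. The infimum of these factors is

$$\omega(B,C)=\inf_{x>0}\ \max_l\ \max\Big\{\frac{(Bx)_l}{(Cx)_l},\frac{(Cx)_l}{(Bx)_l}\Big\}.$$

Slack variables bring one-sided constraints $Bx\le\Gamma Cx$, with $\Gamma\ge1$, into this form without changing the infimum.

THEOREM 6.1. *Let $h$ be the power of two with $2r\le h<4r$. There is an explicit $h(N+r)\times hr$ matrix $A$ of full column rank such that*

$$\kappa_*(A)^2=\omega(B,C).$$

*Each entry of $A$ is either an integer of modulus at most $h$ or a number $\pm\sqrt{B_{li}}\pm\sqrt{C_{li}}$. If $x>0$ and $Bx=Cx=y$, then* (1) *holds with $t=1$, $X=h^{-2}I\otimes\operatorname{diag}(x,y)$, and $Y=I\otimes\operatorname{diag}y$.*

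*Proof.* Let $b_l=(\sqrt{B_{li}})_i$ and $c_l=(\sqrt{C_{li}})_i$. Consider the $2r$ matrices

$$\begin{pmatrix}b_le_l^\top\\ I_r-e_le_l^\top\end{pmatrix},\qquad\begin{pmatrix}c_le_l^\top\\ I_r-e_le_l^\top\end{pmatrix}\qquad(1\le l\le r),$$

together with $h-2r$ copies of $\binom{0}{I_r}$. Each has nonzero, mutually orthogonal columns. Index them as $M_g$, with $g\in\mathbb Z_2^{\log_2h}$.

Let $A$ have blocks

$$A_{\alpha,\alpha'}=\sum_g(-1)^{g\cdot(\alpha+\alpha')}M_g.$$

Its entries have the stated form. If $H$ is the orthogonal matrix with entries $h^{-1/2}(-1)^{g\cdot\alpha}$, then

$$A=h\,(H\otimes I)\operatorname{diag}(M_g)(H\otimes I).\tag{3}$$

In particular, $A$ has full column rank.

Translating both block indices by the same group element leaves $A$ unchanged. Thus, if $(X,Y)$ satisfies (1), so do all its translates. By convexity, so does their average. We may therefore restrict attention to pairs

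$$X=h^{-2}I\otimes\operatorname{diag}(x,w),\qquad Y=I\otimes\operatorname{diag}y.$$

By (3), condition (1) for such a pair is equivalent to

$$\operatorname{diag}y\preceq M_g^\top\operatorname{diag}(x,w)M_g\preceq t^2\operatorname{diag}y\qquad\text{for all }g.\tag{4}$$

The middle matrix is diagonal. It is either $\operatorname{diag}w$, or $\operatorname{diag}w$ with its $l$th entry replaced by $(Bx)_l$ or $(Cx)_l$. Hence (4) places both $(Bx)_l$ and $(Cx)_l$ in $[y_l,t^2y_l]$, and $x$ solves the system within a factor $t^2$.

Conversely, given such an $x$, condition (4) holds with $y_l=w_l=\min\{(Bx)_l,(Cx)_l\}$. ∎

### 6.2. Bounded scalings.

We now encode the circuit value problem, which is P-complete [12], as a system $Bx=Cx$. Take a circuit made of constants and NAND gates. After padding, its gates are indexed by $\{0,1\}^d$, with $d\ge1$ and output gate $0$. Fix $\Gamma\ge1$ and a prime

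$$q>(3\Gamma^2)^{3d+5}.\tag{5}$$

A *cell* is a pair $(t,u)$ with $t\in\{0,\dots,2^d\}$ and $u\in\mathbb F_q^d$. An *assignment* $\xi$ gives each cell a value in $\mathbb F_q$. We consider three kinds of rules.

* *Gate rules.* For $u\in\{0,1\}^d$, require $\xi(0,u)=0$. For $t\ge1$, if gate $u$ is a constant, require $\xi(t,u)$ to equal it. If gate $u$ has inputs $u',u''$, require $\xi(t,u)=1-\xi(t-1,u')\,\xi(t-1,u'')$.
* *Interpolation rules.* For all $t$, $u$, and $j$, require
$$\xi(t,u)=(1-u_j)\,\xi(t,u^{j\to0})+u_j\,\xi(t,u^{j\to1}),$$
where $u^{j\to i}$ is $u$ with its $j$th coordinate replaced by $i$.
* *Output rule.* Require $\xi(o)=1$, where $o=(2^d,0)$.

The gate rules determine the values at Boolean points. Their multilinear extensions form an assignment $\xi^*$ that satisfies all gate and interpolation rules. The circuit has depth at most $2^d$, so $\xi^*(o)$ is its output.

We use a relaxation of Sherali–Adams type. There is a positive unknown $x(S,\alpha)$ for each set $S$ of at most four cells and each $\alpha\in\mathbb F_q^S$. Write $x_\emptyset$ for the unknown with $S=\emptyset$. The equations are

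$$x(S',\alpha')=\sum_{\alpha\in\mathbb F_q^S:\ \alpha|_{S'}=\alpha'}x(S,\alpha)\qquad(S'\subsetneq S),\tag{6}$$

$$q^6x(S,\alpha)=x_\emptyset\qquad(|S|=4,\ \alpha\text{ violates a rule whose cells lie in }S).\tag{7}$$

PROPOSITION 6.1. *If the circuit outputs $1$, then* (6)–(7) *has an exact solution for which all unknowns, and both sides of all equations, lie in $[q^{-6},1]$. If the circuit outputs $0$, then no positive vector solves* (6)–(7) *within a factor $\Gamma$.*

*Proof.* If the output is $1$, then $\xi^*$ satisfies every rule, and we take

$$x(S,\alpha)=(1-q^{-2})\,\mathbf 1[\alpha=\xi^*|_S]+q^{-2-|S|}.$$

Now suppose that the output is $0$ and that $x$ solves the system within a factor $\Gamma$. Normalize $x_\emptyset=1$. Each use of the equations loses a power of $\Gamma$, so we must reach a contradiction by an argument of depth $O(d)$, although there are $2^d$ time steps.

*Step 1: A union bound.* An *event* is a set of assignments. A set $S$ of cells *determines* an event $E$ if membership in $E$ depends only on the values on $S$. The intersection of two determining sets is again determining, so there is a smallest one.

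If $S$ determines $E$ and $|S|\le4$, let $\mu_S(E)$ be the sum of $x(S,\alpha)$ over the restrictions $\alpha$ of members of $E$. Let $\mu(E)$ be this number for the smallest determining set. The sure event has $\mu=1$, and the empty event has $\mu=0$. Summing the approximate equations (6) gives

$$\Gamma^{-1}\mu(E)\le\mu_S(E)\le\Gamma\mu(E).\tag{8}$$

Suppose that one set $S$ with $|S|\le4$ determines $E$, $E_1$, and $E_2$. Suppose also that every assignment in $E\setminus(E_1\cup E_2)$ violates a rule whose cells lie in $S$. Enlarge $S$ to four cells. By (7), the violating $\alpha$ have total weight at most $q^4\cdot\Gamma q^{-6}$. Using (8) twice, we obtain

$$\mu(E)\le\Gamma^2\big(\mu(E_1)+\mu(E_2)+q^{-2}\big).\tag{9}$$

*Step 2: Random trees.* Choose $s\in\mathbb F_q^d$ uniformly. For each $t$, form a binary tree whose nodes at height $j$ are the random cells

$$\big(t,(s_1,\dots,s_j,u_{j+1},\dots,u_d)\big),\qquad u_{j+1},\dots,u_d\in\{0,1\}.$$

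The two children of a node at height $j\ge1$ are obtained by replacing $s_j$ by $0$ and by $1$. The leaves are the gates at time $t$, and the root is $v_t=(t,s)$. Distinct nodes may be the same cell, which does not affect the argument.

Each node is computed by one rule from at most two *predecessors*. These are its children if it is internal, and its inputs at time $t-1$, if any, if it is a leaf.

Let $W(v)$ be the event $\xi(v)\ne\xi^*(v)$. Introduce an extra symbol $\star$ with $W(\star)=\emptyset$. For $k\ge0$, write

$$v\to_kw\qquad\text{if}\qquad\mathbb E_s\,\mu\big(W(w)\setminus W(v)\big)\le(3\Gamma^2)^k/q.$$

Informally, $w$ is rarely wrong when $v$ is right. We claim the following.

(a) If $v\to_kv'$ and $v'\to_kw$, then $v\to_{k+1}w$.

(b) If $v\to_kw'$ for every predecessor $w'$ of $w$, then $v\to_{k+1}w$.

(c) If $w$ is a child of $v$, then $v\to_2w$.

For (a), the event $W(w)\setminus W(v)$ lies in the union of $W(v')\setminus W(v)$ and $W(w)\setminus W(v')$. At most three cells are involved. Apply (9) and average over $s$.

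For (b), an assignment that is right at the predecessors of $w$ and wrong at $w$ violates the rule computing $w$. Apply (9) to the events $W(w')\setminus W(v)$, which together with $w$ involve at most four cells, and average.

For (c), let $v$ have height $j$ and children $w_0,w_1$. Put $\Delta_i=\xi(w_i)-\xi^*(w_i)$, and let $E_1$ be the event

$$(\Delta_0,\Delta_1)\ne(0,0),\qquad(1-s_j)\Delta_0+s_j\Delta_1=0.$$

An assignment in $W(w)\setminus W(v)$ either belongs to $E_1$ or violates the interpolation rule at $v$. The set $S=\{w_0,w_1\}$ does not depend on $s_j$. Once the other coordinates of $s$ are fixed, each $\alpha\in\mathbb F_q^S$ satisfies the conditions defining $E_1$ for at most one value of $s_j$. By (8), the total weight of all $\alpha\in\mathbb F_q^S$ is at most $\Gamma$. Therefore

$$\mathbb E_s\,\mu(E_1)\le\Gamma\,\mathbb E_s\,\mu_S(E_1)\le\Gamma^2/q.$$

Now (9), with $E_2=\emptyset$, proves (c).

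*Step 3: Propagation.* By (c) and (a), $v_t\to_{d+1}w$ for every leaf $w$ of tree $t$. By (b), $v_t\to_{d+2}w$ for every leaf $w$ of tree $t+1$. Applying (b) at each height of that tree gives

$$v_t\to_{2d+2}v_{t+1}.$$

Next use (a) to join consecutive time intervals in pairs. After $d$ doublings,

$$v_0\to_{3d+2}v_{2^d}.$$

The leaves of tree $0$ have no predecessors, so (b) gives $\star\to_{d+1}v_0$. Since $o$ is a leaf of the last tree, two more uses of (a) give $\star\to_{3d+4}o$. This means that $\mu(W(o))\le(3\Gamma^2)^{3d+4}/q$.

Finally, $\xi^*(o)=0$, so every assignment outside $W(o)$ violates the output rule. Applying (9) to the sure event yields

$$1\le\Gamma^2\big(\mu(W(o))+q^{-2}\big)\le(3\Gamma^2)^{3d+5}/q,$$

which contradicts (5). ∎

THEOREM 6.2. *Fix $\delta\in(0,1)$. Consider integer $m\times n$ matrices $A$ of rank $n$, with $m\le2n$ and entries of modulus at most $n$. Under reductions computable in polylogarithmic space, it is P-hard to distinguish the cases*

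$$\kappa_n(A)=1\qquad\text{and}\qquad\kappa_*(A)\ge2^{(\log n)^{1-\delta}}.$$

*Proof.* Choose a positive integer $c$ with $(c+2)(1-\delta)<c$. Given a circuit, put $\Gamma=4^{d^c}$, and let $q$ be the least prime satisfying (5). Then $\log q=O(d^{c+1})$. The system (6)–(7) has $q^{O(d)}$ unknowns and equations. Its coefficients are $0$, $1$, and $q^6$, and no unknown occurs on both sides of an equation.

Theorem 6.1 gives an integer matrix $A_0$, with $m_0$ rows, whose entries have modulus at most $\max\{h,q^3\}$. Let $A=A_0\oplus I$, where the identity block is chosen so that $A$ has $n=m_0+hq^3$ columns. Then $m\le2n$, the entries have modulus at most $n$, and $\log n=O(d^{c+2})$.

If the circuit outputs $1$, Proposition 6.1 and Theorem 6.1 give a solution of (1) for $A_0$ with $t=1$. Extend $X$ and $Y$ by ones. All their diagonal entries lie in $[h^{-2}q^{-6},1]$, so $\kappa_n(A)=1$.

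If the circuit outputs $0$, then

$$\kappa_*(A)\ge\kappa_*(A_0)\ge\Gamma^{1/2}=2^{d^c}.$$

This exceeds $2^{(\log n)^{1-\delta}}$ once $d$ is large, which we ensure by padding the circuit.

The prime $q$ can be found by trial division. Each entry of $A$ can be computed by enumerating cells, rules, equations, and group elements with counters of $O(\log n)$ bits. The space used is polynomial in $d$, and hence polylogarithmic in the size of the circuit. ∎

Such a reduction has output of quasi-polynomial length and is computable by circuits of polylogarithmic depth [5]. If the two cases could be distinguished in polylogarithmic depth, then so could every problem in P. The same implication holds for randomized circuits.

Proposition 6.1 also marks a limit for parallel linear programming. Mixed packing and covering constraints, whose right-hand sides are constants, can be satisfied within a factor $1+\varepsilon$ in polylogarithmic depth for fixed $\varepsilon$ [21]. With unknowns on both sides, the problem is P-hard in the above sense, even for solutions of polynomial range.

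### 6.3. Unbounded scalings.

The *max-atom problem* [3] asks whether finitely many inequalities

$$\pi_i\le w+\max_{j\in J}\pi_j\tag{10}$$

have a common solution $\pi\in\mathbb R^N$. In each inequality, $J$ has one or two elements and $w$ is an integer written in binary. Rounding down shows that integer solutions may be required instead. The problem is polynomially equivalent to solving mean payoff games [1, 15], for which we know of no polynomial algorithm.

By a *floating-point number* we mean a number $a2^e$, with the integers $a$ and $e$ written in binary. The use of exponentials to turn such games into linear inequalities is known; see Schewe [17].

THEOREM 6.3. *Given a max-atom instance and a positive integer $k$ in binary, one can construct in polynomial time a floating-point matrix $A$ of full column rank, whose dimensions do not depend on $k$, with the following property. If the instance is feasible, then $\kappa_*(A)=1$. Otherwise, $\kappa_*(A)\ge2^k$.*

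*Proof.* We may assume that $i\notin J$ in (10). Indeed, we can introduce a new variable $\pi_{i'}$ and replace (10) by $\pi_i\le\pi_{i'}$ and $\pi_{i'}\le w+\max_{j\in J}\pi_j$. Let $N$ be the resulting number of variables. Put $\Gamma=4^k$ and $\Lambda=(16\Gamma)^N$.

For each inequality (10), introduce a new positive unknown $s$ and the equation

$$x_i+s=4\Lambda^w\sum_{j\in J}x_j.$$

The nonzero coefficients are powers of $4$ whose exponents have polynomial length. No unknown occurs on both sides. Theorem 6.1 therefore produces a floating-point matrix $A$ in polynomial time.

If $\pi$ satisfies (10), then $x_i=\Lambda^{\pi_i}$ extends to an exact positive solution. Hence $\kappa_*(A)=1$.

Conversely, suppose that $\kappa_*(A)<2^k$. Some positive vector then solves the equations within a factor $\Gamma$. The numbers $\pi_i=\log_\Lambda x_i$ satisfy (10) with every $w$ increased by $\log_\Lambda(8\Gamma)<1/N$.

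In each inequality, retain only an index $j$ attaining the maximum. We obtain a feasible system of difference constraints, so its graph has no negative cycle. A simple cycle has at most $N$ arcs. Its weight before the increase is therefore an integer greater than $-1$, and so is nonnegative. The difference constraints with the original weights are thus feasible, and so is (10). ∎

In particular, a polynomial-time approximation of $\kappa_*$ within $2^{\mathrm{poly}(n)}$ on floating-point input would solve mean payoff games in polynomial time.

## 7. Conclusion.

Two-sided scaling is a quasi-convex problem for every matrix of full column rank, but its complexity depends on the shape of the matrix. For square matrices, a convex surrogate finds a scaling nearly as good as the best one of range $R$. The cost is that of one solve with the scaled matrix, up to factors polynomial in $1/\varepsilon$ and in logarithms. We have not tried to optimize these factors.

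For rectangular matrices, the problem contains fractional programming with nonnegative data. It is P-hard to approximate, under polylogarithmic-space reductions, even when a scaling of polynomial range makes the columns orthonormal. Our results leave open whether the rectangular problem admits a *sequential* algorithm of nearly linear cost when $\kappa_R$ is bounded and $R$ is polynomial.
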